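# Exchanging Readouts Stably in Sum-Aggregation Subgraph Reasoning Models: Depth Factors 3/2 and 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph reasoning models score a triplet from the embeddings of its head and tail, from a pooling over all entities, or from both. The Relational Tree Mover's Distance (RTMD) of Hwang, Lee and Whang (2025) accordingly has a local part and a global part. We ask whether either part can be removed from their stability bound. We consider subgraphs of a fixed radius $k\ge2$ that contain inverse triplets and have a marked head and tail. On these subgraphs, each part detects every difference seen by the other after at most $k$ extra layers. We show that a bound with a degree-independent constant costs much more. With at least 16 relations, the local part controls the depth-$L$ global part exactly from depth $3L/2+O(k)$ on. The global part controls the depth-$L$ local part exactly from depth $2L-O(1)$ on. For $k=2$ and $L\ge8$, both thresholds are determined to within two layers. The same thresholds govern exact simulation between the two readouts, for models with sum aggregation, globally Lipschitz components and messages that do not depend on the receiver.

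## 1. Introduction

Inductive knowledge graph completion predicts missing triplets among entities that were not seen in training. Subgraph reasoning models do this by extracting a subgraph around a query triplet, labeling it, and passing messages on it. They differ in where they read the result. SEAL (Zhang & Chen, 2018) pools over the subgraph, NBFNet (Zhu et al., 2021) reads the tail, and GraIL (Teru et al., 2020) combines the head, the tail and a pooling.

Hwang et al. (2025) proved that such models are Lipschitz continuous with respect to RTMD, and used the Lipschitz constant in a generalization bound. RTMD has two parts. The *local part* compares the computation trees of the two heads and of the two tails. The *global part* is a transport distance between the trees of all entities, as in the Tree Mover's Distance of Chuang & Jegelka (2022).

Each part looks redundant given the other. Once the head and tail carry their own labels, their trees can be found among all the trees. Conversely, a marked entity in a connected graph can count the entities of every type. One might therefore hope to prove the stability theorem with only one part, perhaps after adding a few layers to the trees.

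In this paper, we determine how far this improvement can go. Throughout, subgraphs have radius at most $k$ and degree at most $\Delta$, contain inverse triplets, and have a marked head and tail. Depths are fixed while $\Delta$ grows. Table 1 gives the results for $k=2$, the radius used in the experiments of Hwang et al.

*Table 1. Replacing one part of RTMD at depth $L\ge8$ by the other part at depth $M\le 2L$, for $k=2$. The last two columns give a lower and an upper bound.*

| Replacement | Some constant exists | Exponent of $\Delta$ in the best constant, when positive | Least $M$ with a degree-independent constant |
|---|---|---|---|
| Global by local | $M\ge L+2$ | $3L-2M+4$ to $3L-2M+8$ | $\lceil 3L/2\rceil+2$ to $\lceil 3L/2\rceil+4$ |
| Local by global | $M\ge L$ | $2L-M-2$ to $2L-M$ | $2L-2$ to $2L$ |

Our contributions are the following.

- We bound each part of RTMD by the other, and turn these bounds into exact simulations between models.
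- We give an explicit pair of 2-hop enclosing subgraphs showing that the factor 2 is necessary.
- We show that the factor $3/2$ is necessary. This is our main construction. It yields two subgraphs whose pooled scores differ by a constant fraction, although their head trees can be matched with few errors up to depth about $3L/2$.

Hwang et al. leave the relation between expressive power and stability as future work. Our results separate the two, since an additive cost in depth for distinguishing subgraphs becomes a multiplicative cost for stability.

## 2. Related Work

**Local and Global Readouts.** Global readouts increase the logical expressiveness of message passing (Barceló et al., 2020; Huang et al., 2023). On connected graphs with a marked node, however, local aggregation has the distinguishing power of global aggregation (Zhang et al., 2023). In distributed computing, a leader can count an anonymous static network if every node divides its count among its neighbors closer to the leader (Michail et al., 2013). Our identity (2) is a variant of that idea using long walks. These results do not control Lipschitz constants. Comparing architectures by what one model computes on graphs of all sizes is the viewpoint of uniform expressivity (Grohe & Rosenbluth, 2024).

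**Tree Distances and Stability.** The stability arguments of Chuang & Jegelka (2022) and Hwang et al. (2025) are our starting point. Vasileiou et al. (2025) define tree distances for node and link prediction using a selected set of roots. Davidson & Dym (2025) and Sverdlov et al. (2024) study lower Hölder and Lipschitz bounds on graphs of bounded size. Gany et al. (2026) examine when structural stability bounds are informative. We know of no earlier quantitative comparison between the rooted and the pooled distance as the degree grows.

**Hard Pairs of Graphs.** The example for the factor 2 uses the parity gadget of Cai, Fürer & Immerman (1992). The construction for the factor $3/2$ is motivated by descriptions of color refinement through tree homomorphisms (Dvořák, 2010) and iterated degree measures (Grebík & Rocha, 2022). Its proof uses neither.

## 3. Subgraph Reasoning with Local and Global Readouts

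### 3.1. Subgraphs and Assumptions

Fix a finite set of relations $\mathcal R$ and a finite set of initial embedding vectors, called labels. A subgraph $S$ has entities $\mathcal V_S$, triplets $\mathcal E_S$, a query $(h,q,t)$ with $h\ne t$, and a labeling $\mathrm{INIT}_S$. Write $\mathcal N_S(v)=\{\!\{(r,u):(u,r,v)\in\mathcal E_S\}\!\}$. Let $\mathbf A[v,u]$ be the number of triplets from $u$ to $v$.

**Definition 3.1 (The Class $\mathcal S(k,\Delta)$).** A subgraph belongs to $\mathcal S(k,\Delta)$ if it satisfies the following.

- **A.1** $\mathbf A$ is symmetric and has row sums at most $\Delta$.
- **A.2** Every entity is within distance $k$ of $h$.
- **A.3** The head and the tail have two distinct reserved labels, which no other entity has.

We write $\mathcal S(k)=\bigcup_\Delta\mathcal S(k,\Delta)$.

Symmetry holds whenever inverse triplets are included. Assumption A.3 holds for the double-radius labeling of GraIL.

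### 3.2. Additive Models

**Definition 3.2 (Additive Model).** An additive model with $L$ layers sets $\mathbf x^{(0)}(v)=\mathrm{INIT}_S(v)$ and

$$\mathbf x^{(l)}(v)=\mathrm{UPD}^{(l)}\Big(\mathbf x^{(l-1)}(v),\sum_{(r,u)\in\mathcal N_S(v)}\mathrm{MSG}^{(l)}\big(\mathbf x^{(l-1)}(u),r,q\big)\Big).$$

It is *local* if its score is $\mathrm{RD}(\mathbf x^{(L)}(h),\mathbf x^{(L)}(t),q)$. It is *global* if its score is $\mathrm{RD}(\sum_v\mathbf x^{(L)}(v),q)$. All component functions are globally Lipschitz, with the discrete metric on relations. Widths are arbitrary but finite.

These are the models of Hwang et al. with sum aggregation and $B_{\mathrm{msg}}=0$, the case in which the maximum degree disappears from their Theorem 4.5. A model is a fixed object that does not depend on $\Delta$.

## 4. Stability with One Part of RTMD

### 4.1. The Two Parts of RTMD

Let $\mathrm{lab}(v)=(\mathrm{INIT}_S(v),q)$. Let $\bot$ be a blank entity with a label of its own and no neighbors. To match two multisets, we pad the smaller one with blanks and choose a bijection. A blank neighbor carries a relation of its own.

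**Definition 4.1 (Local and Global Parts).** Put $d_0(v,v')=\mathbb 1[\mathrm{lab}(v)\ne\mathrm{lab}(v')]$ and

$$d_l(v,v')=d_0(v,v')+\min\sum\big(\mathbb 1[r\ne r']+d_{l-1}(u,u')\big).$$

The minimum is over matchings of the two neighborhoods, and the sum is over matched pairs $(r,u),(r',u')$. Define

$$\mathrm{Loc}_l(S,S')=d_l(h,h')+d_l(t,t'),\qquad \mathrm{Glob}_l(S,S')=\min\sum d_l(v,v'),$$

where the last minimum is over matchings of $\mathcal V_S$ with $\mathcal V_{S'}$.

These are the two parts of RTMD with unit costs. Optimal transport plans between multisets of equal size can be taken to be bijections, so RTMD minimizes over the same nested matchings. With positive level weights, it charges each mismatch an amount between two positive constants. These constants depend on the depth, the weights, $\mathcal R$ and the labels, but not on the subgraphs. All our bounds therefore hold for the original terms of RTMD, with different constants.

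The distance $d_l$ increases with $l$. Extra blanks never lower the minimum, because matching two subtrees costs no more than deleting both. Matchings can thus be composed, and $d_l$ is a pseudo-metric.

The following lemma is the argument of Chuang & Jegelka and of Hwang et al., applied to each readout separately.

**Lemma 4.2 (Stability of Additive Models).** *For every local additive model $f$ with $L$ layers, there is a constant $C$ such that $|f(S)-f(S')|\le C\,\mathrm{Loc}_L(S,S')$ for all $S,S'$. The same holds for global additive models with $\mathrm{Glob}_L$.*

### 4.2. Upper Bounds

**Theorem 4.3 (Comparison of the Two Parts).** *There is a constant $C=C(L,k)$ such that the following hold for all $S,S'\in\mathcal S(k,\Delta)$.*

*(a) If $L\le M\le2L$, then $\mathrm{Loc}_L\le C\,\Delta^{2L-M}\,\mathrm{Glob}_M$.*

*(b) If $L+k\le M\le 2L$, then $\mathrm{Glob}_L\le C\,\Delta^{\max(0,\,3L-2M+4k)}\,\mathrm{Loc}_M$.*

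**Theorem 4.4 (Exact Simulation).** *The following hold on all of $\mathcal S(k)$.*

*(a) Every local additive model with $L$ layers equals a global additive model with $2L$ layers.*

*(b) If $L\ge4k$, every global additive model with $L$ layers equals a local additive model with $\lceil3L/2\rceil+2k$ layers.*

The proofs are in Appendix A and rest on two identities. Let $\mathbf B=\mathbf I+\mathbf A$, let $\iota$ be the indicator of the head, and put $W_j=\mathbf B^j\mathbb 1$ and $Z_j=\mathbf B^j\iota$. Since $\mathbf B$ is symmetric, every function $\varphi$ on the entities satisfies

$$\varphi(h)=\sum_v\big(\mathbf B^j(\iota\varphi/W_j)\big)(v),\tag{1}$$

$$\sum_v\varphi(v)=\big(\mathbf B^j(\varphi/Z_j)\big)(h)\qquad(j\ge k).\tag{2}$$

Each identity costs $j$ additional layers. In (1), the sensitivity to the label $\iota$ is $|\varphi|/W_j$, which is bounded once $j=L$. In (2), the sensitivity to $Z_j$ is $|\varphi|/Z_j^2$, so $j$ need only be about $L/2$.

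## 5. Lower Bounds for Stable Exchange of Readouts

### 5.1. Hard Pairs of Enclosing Subgraphs

In both theorems below, $S$ and $S'$ are 2-hop enclosing subgraphs with the double-radius labeling, the same query relation and the same number of entities. The positive constants $c,C$ and the required size of $\Delta$ depend only on $L$ and $M$.

**Theorem 5.1 (The Local Part Cannot Be Removed).** *Let $L\ge2$, $M\ge L-1$ and $|\mathcal R|\ge3$. There is a local additive model $f$ with $L$ layers, independent of $M$, such that for all large $\Delta$ some $S,S'\in\mathcal S(2,\Delta)$ satisfy*

$$f(S)\ge c\Delta^{L-1},\qquad f(S')=0,\qquad \mathrm{Glob}_M(S,S')\le C\Delta^{M-L+1}.$$

**Theorem 5.2 (The Global Part Cannot Be Removed).** *Let $L\ge1$, $M\ge L+2$ and $|\mathcal R|\ge16$. There is a global additive model $f$ with $L$ layers, independent of $M$, such that for all large $\Delta$ some $S,S'\in\mathcal S(2,\Delta)$ satisfy*

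$$|f(S)-f(S')|\ge c\Delta^{L+1},\qquad \mathrm{Loc}_M(S,S')\le C\Delta^{2(M-L)-3}.$$

*Both scores lie in $[0,C\Delta^{L+1}]$.*

Appendices B and C contain the proofs. Both models have hidden width one and use only sums and one absolute value.

### 5.2. Consequences for Stability and Depth

By Lemma 4.2, the score gaps bound $\mathrm{Loc}_L$ and $\mathrm{Glob}_L$ from below. The exponents in Theorem 4.3 therefore cannot be smaller than $2L-M-2$ and $3L-2M+4$, respectively. This proves Table 1. The same powers of $\Delta$ are lower bounds on the Lipschitz constant, with respect to the other part, of any model that computes $f$, whatever its architecture.

**Corollary 5.3 (Depth Lower Bounds).** *Let $L\ge2$ and $|\mathcal R|\ge16$. There is $\varepsilon=\varepsilon(L)>0$ with the following properties. Say that $g$ approximates $f$ if $|g-f|\le\varepsilon(1+|f|)$ on $\mathcal S(2)$.*

*(a) A global additive model that approximates the model of Theorem 5.1 has at least $2L-2$ layers.*

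*(b) A local additive model that approximates the model of Theorem 5.2 has at least $\lceil3L/2\rceil+2$ layers.*

*Proof.* Take $M=2L-3$ in (a) and $M=\lceil3L/2\rceil+1$ in (b). If $g$ has at most $M$ layers, Lemma 4.2 bounds $|g(S)-g(S')|$ by $O(\Delta^{L-2})$ in (a) and by $O(\Delta^L)$ in (b). For small $\varepsilon$, approximation forces this gap to be $\Omega(\Delta^{L-1})$ and $\Omega(\Delta^{L+1})$, respectively. □

## 6. Conclusion and Future Works

On marked subgraphs of fixed radius with inverse triplets, neither part of RTMD can replace the other with a degree-independent constant at an additive cost in depth. The required depth grows by a factor $3/2$ in one direction and $2$ in the other.

Three limitations remain. First, our upper and lower thresholds differ by two layers when $k=2$. Second, the construction for Theorem 5.2 uses degrees that are tower-large in $M$, so it says nothing about moderate degrees. Third, Corollary 5.3 does not cover receiver-dependent messages, or messages whose Lipschitz constants grow with the embedding norm, such as GraIL's attention. For those models, we obtain only the lower bounds on the Lipschitz constant. We make no claim about generalization error on particular datasets.

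## A. Proof for the Upper Bounds

### A.1. Proof for Lemma 4.2

Put $\mathbf x^{(l)}(\bot)=0$. We show by induction that

$$\|\mathbf x^{(l)}(v)-\mathbf x^{(l)}(v')\|\le C_l\,d_l(v,v'),\tag{3}$$

where blanks are allowed. For $l=0$, this holds because there are finitely many labels.

For $l\ge1$, take an optimal matching of the neighborhoods. Two matched real neighbors send messages that differ by $O(\mathbb 1[r\ne r']+d_{l-1}(u,u'))$. This covers different query relations, since then $d_{l-1}(u,u')\ge1$. A neighbor matched to a blank sends a message of norm $O(1+d_{l-1}(u,\bot))$. Summing and applying $\mathrm{UPD}^{(l)}$ proves (3) for two entities.

If $v'=\bot$, the same estimate compares $\mathbf x^{(l)}(v)$ with the constant $\mathrm{UPD}^{(l)}(0,0)$. This suffices because $d_l(v,\bot)\ge1$. The lemma follows by applying (3) to the heads and tails, or along an optimal matching of all entities. □

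### A.2. Proof for Theorem 4.3

Consider functions $F$ on $\mathcal V_S\sqcup\mathcal V_{S'}\sqcup\{\bot\}$ with $F(\bot)=0$. Quotients are also set to zero at $\bot$. Let $\|F\|_l$ be the Lipschitz constant of $F$ with respect to $d_l$. We use four facts.

**(F1)** We have $\|F\|_{l+1}\le\|F\|_l$. Summing over an optimal matching of neighbors gives $\|\mathbf BF\|_{l+1}\le2\|F\|_l$. In particular, A.3 gives $\|W_j\|_j,\|Z_j\|_j\le2^j$.

**(F2)** We have $|F(v)|\le2\|F\|_lW_l(v)$. Indeed, $d_l(v,\bot)$ is at most twice the size of the computation tree, which is $\sum_{i\le l}(\mathbf A^i\mathbb 1)(v)\le W_l(v)$.

**(F3)** By Kantorovich–Rubinstein duality (Villani, 2009),

$$\mathrm{Glob}_l=\max_{\|F\|_l\le1}\Big(\sum_{\mathcal V_S}F-\sum_{\mathcal V_{S'}}F\Big).$$

**(F4)** If $a,a'\ge1$, $|x|\le Ka^2$ and $|x'|\le Ka'^2$, then $|x/a-x'/a'|\le|x-x'|+K|a-a'|$. To see this, assume $a\le a'$ and write the difference as $(x-x')/a'+x(a'-a)/(aa')$.

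Let $j=M-L$, so that $j\le L$.

**(a)** Take $\varphi(v)=d_L(v,h')-d_L(\bot,h')$. Then $\|\varphi\|_L\le1$ and $\varphi(h)-\varphi(h')=d_L(h,h')$. By (F2), $|\varphi|\le KW_j$ with $K=2(\Delta+1)^{L-j}$. Facts (F1) and (F4) give $\|\varphi/W_j\|_L\le1+2^jK$.

A head is at distance at least 1 from every non-head. Hence $y=\iota\varphi/W_j$ satisfies $\|y\|_L\le1+2^jK+K$. By (1), (F1) and (F3),

$$d_L(h,h')\le2^j\|y\|_L\,\mathrm{Glob}_M.$$

The same argument applies to the tails.

**(b)** Let $e=\max(0,L-2j+4k)$. We first show that

$$W_L(v)\le(\Delta+1)^eZ_j(v)^2.\tag{4}$$

By A.2, $\mathbf B^k\iota\ge\mathbb 1$, so $Z_j\ge W_{j-k}\ge1$. With $u$ ranging over the subgraph containing $v$, we get

$$W_L(v)\le Z_j(v)\max_uW_{L-j+k}(u).$$

If $j<3k$, the maximum is at most $(\Delta+1)^{L-j+k}\le(\Delta+1)^e$. If $j\ge3k$, it is at most $(\Delta+1)^e\max_uW_{j-3k}(u)$. All entries of $\mathbf B^{2k}$ are at least 1, so $W_{j-3k}(u)\le W_{j-k}(v)\le Z_j(v)$. This proves (4).

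Now take $\varphi$ attaining the maximum in (F3) at depth $L$. By (F1), (F2), (F4) and (4), the function $y=\varphi/Z_j$ satisfies $\|y\|_L\le1+2^{j+1}(\Delta+1)^e$. By (2) and (F1),

$$\mathrm{Glob}_L=(\mathbf B^jy)(h)-(\mathbf B^jy)(h')\le2^j\|y\|_L\,d_M(h,h').\qquad\square$$

### A.3. Proof for Theorem 4.4

A real Lipschitz function on a subset of a Euclidean space extends to the whole space with the same constant (McShane, 1934). In particular, the indicators of the head and tail are Lipschitz functions of the label. By (3) and (F2), every coordinate $\varphi$ of $\mathbf x^{(L)}$ satisfies $|\varphi|\le KW_L$, where $K$ depends only on the model.

**(a)** Run the given model. In additional coordinates, compute $W_L$ and retain the two indicators. By (F4), the map $(\iota,\varphi,W)\mapsto\iota\varphi/W$ is Lipschitz on $\{\iota\in\{0,1\},\ W\ge1,\ |\varphi|\le KW\}$. Apply its extension at the end of layer $L$, to every coordinate and for both indicators. Then apply $\mathbf B$ in each of $L$ more layers. By (1), the global sum is $(\mathbf x^{(L)}(h),\mathbf x^{(L)}(t))$.

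**(b)** Put $j=\lceil L/2\rceil+2k\le L$. Compute and retain $Z_j$ alongside the given model. By (4), $|\varphi|\le KZ_j^2$, so division by $Z_j$ has a Lipschitz extension by (F4). Apply it at the end of layer $L$, followed by $j$ layers of $\mathbf B$. By (2), the head then holds $\sum_v\mathbf x^{(L)}(v)$.

In both cases, finish with the original readout function. □

## B. Proof for Theorem 5.1

**The subgraphs.** Let $m=L-1$. Each undirected edge stands for two opposite triplets with the same relation. Both subgraphs have the following entities and edges.

- The *core* consists of $z_{b_1b_2}$ for $b_1,b_2\in\{0,1\}$, and $o_c,o'_c$ for $c\in\{0,1\}$. Both $o_c$ and $o'_c$ are adjacent to $z_{b_1b_2}$ when $b_1\oplus b_2=c$.
- For $i=1,2$, *arm $i$* consists of blocks $X_{i,j,b}$ of $N$ entities, where $1\le j\le m$ and $b\in\{0,1\}$. The entity $z_{b_1b_2}$ is adjacent to all of $X_{i,1,b_i}$. The blocks $X_{i,j,b}$ and $X_{i,j+1,b}$ are completely joined.
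- An *apex* $u^*$ is adjacent to every other entity.

The *last edges* of arm $i$ join $X_{i,m,b}$ to the preceding block, or to the core if $m=1$. Name three relations $0,+1,-1$. In $S$, last edges have relation $(-1)^b$ and all other edges have relation $0$. In $S'$, the signs on arm 2 are reversed.

Set $h=o_0$ and $t=o'_0$. The apex puts every entity within distance 2 of both. The double-radius labeling has four values: head, tail, common neighbor, and other. The degrees are $O(N)$, so we can take $N=\Theta(\Delta)$.

**The scores.** The first layer sums the values of the incoming relations, and later layers sum over neighbors. Take an absolute value after layer $m$, and read the head after layer $m+1$.

Before the absolute value, the embedding of $u$ is the sum, over walks of length $m$ from $u$, of the relation on the final edge. Flipping both bits $b_1,b_2$ is a graph automorphism that fixes $u^*$ and negates every relation. Thus walks that visit $u^*$ contribute zero in total.

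From $z_{b_1b_2}$, the only other contributing walks run straight along an arm. They give $N^m((-1)^{b_1}\pm(-1)^{b_2})$, with the plus sign in $S$ and the minus sign in $S'$. The neighbors of $h$ are $z_{00},z_{11},u^*$. Hence $f(S)=4N^m$ and $f(S')=0$.

**The matching.** Consider three isomorphisms of the underlying graphs. The map $\sigma_2$ is the identity, $\sigma_1$ flips $b_1$ and $b_2$, and $\sigma_0$ flips $b_2$ and $c$.

For $i=1,2$, the map $\sigma_i:S\to S'$ preserves all labels, and all relations except those on the last edges of arm $i$. The map $\sigma_0$ preserves all relations, and all labels outside the core. It agrees with $\sigma_2$ on arm 1 and with $\sigma_1$ on arm 2.

For $l\le m$, we prove two statements together by induction.

1. $d_l(u^*,u^*)=0$, where the two copies lie in $S$ and $S'$.
2. For $i\in\{1,2\}$ and $v\ne u^*$, we have $d_l(v,\sigma_iv)=0$ if no walk of length at most $l$ from $v$ that avoids $u^*$ uses a last edge of arm $i$.

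Both are clear for $l=0$. For statement 2, match the neighbors by $\sigma_i$ and apply the induction hypothesis. For statement 1, match arm 2 by $\sigma_1$ and everything else by $\sigma_2$. Statement 2 applies at depth $l-1$, because a walk from outside arm $i$ that avoids $u^*$ needs at least $m$ steps to use a last edge of that arm.

From the opposite arm, such a walk needs at least $m+1$ steps. Therefore $d_l(v,\sigma_0v)=0$ for all $l\le m$ and all $v$ outside the core.

Now match the roots of the depth-$M$ trees by $\sigma_0$. Follow $\sigma_0$ down each branch until the first non-core node at depth at least $M-m$, and match its subtree at cost zero. A mismatch can occur only at the end of a walk whose nodes from depth $M-m$ on all lie in the core. There are $O(N)$ entities and eight core entities, so there are $O(N^{M-m})$ such walks. □

## C. Proof for Theorem 5.2

Put $s=M-L-1\ge1$. We first describe two weighted graphs whose vertices carry hidden bits. These bits prescribe the distribution of bits among a vertex's neighbors, by the same rule in both graphs. The graphs differ in how often each bit pattern occurs, and we arrange for this difference to cancel on the neighbors of the head.

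### C.1. Bits and Tests

There are three *kinds* of entities: $O$, $U$ and $H$. The *linked* pairs of kinds are $OU$, $UU$, $UH$ and $HH$, in both orders. The head will have kind $O$, and only kind $H$ will grow with $\Delta$.

Every bit has a kind, a *height*, and a *clearance* in $\{0,1,\dots,\infty\}$. The height of a set of bits is their maximum height, and its clearance is their minimum clearance. A bit or set is *far* if its clearance is at least $s$. The empty set is far. A function is far if it depends only on far bits. A set of bits of one kind is *admissible* if it is far or has height at most $L-1$.

At height 0, each kind has two bits $\ell_1,\ell_2$ of clearance $\infty$. Kind $U$ also has a bit $p$ of clearance 0, which will indicate adjacency to the head.

For $1\le n\le M-1$, a *test of height $n$* is a triple $(a,b,A)$. Here $a,b$ are linked kinds, and $A$ is a nonempty admissible set of bits of kind $b$ with height exactly $n-1$. Each test creates two new bits $\xi,\xi'$ of kind $a$ and height $n$. Their clearance is that of $A$ plus $\mathbb 1[b=H]$.

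There are finitely many bits. Tests on far sets create far bits, and every bit of height greater than $L$ is far.

A *state* of a kind assigns $\pm1$ to its bits. Write $\mathbf 1$ for the all-ones state and $\chi_A$ for the product of the bits in $A$. Define linear maps $P_{ab}$ by $P_{ab}1=1$ and

$$P_{ab}\chi_A=\alpha_n\xi-\beta_{abA}\xi'$$

for each test $(a,b,A)$ of height $n$. The numbers $\alpha_n>0$ and $\beta_{abA}$ are chosen in C.3.

### C.2. Templates

A *template of level $n$ with parameter $\eta$* consists of linear functionals $\pi_a$ for the kinds, and bilinear forms $Q_{ab}(f,g)=Q_{ba}(g,f)$ for the linked pairs. They act on functions of the bits of height at most $n$. We require

$$Q_{ab}(f,\chi_A)=\pi_a(f\cdot P_{ab}\chi_A)+\eta_{abA}f(\mathbf 1)\tag{5}$$

for every $f$, whenever $A$ is empty or is admissible of height at most $n-1$. Such a set $A$ is called *settled*. Here $\eta_{abA}=\eta$ for $(a,b,A)=(O,U,\{p\})$, and $\eta_{abA}=0$ otherwise. We identify $\pi_a$ and $Q_{ab}$ with signed measures on states and on pairs of states.

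Given $\pi$, equation (5) prescribes $Q(\chi_B,\chi_A)$ whenever at least one of $A,B$ is settled. Call the remaining pairs *free*. Call $\pi$ *consistent* if the two prescriptions agree when both sets are settled. A consistent $\pi$, with any symmetric choice of values on the free pairs, gives a template.

A template of level $n<M-1$ has a *lift* $\pi^+$, defined as follows. For a function $f$ of the old bits, put

$$\pi_a^+(f)=\pi_a(f),\qquad \pi_a^+(f\xi)=\frac{Q_{ab}(f,\chi_A)-\eta_{abA}f(\mathbf 1)}{\alpha_{n+1}},\tag{6}$$

where $\xi$ is the first bit of a test $(a,b,A)$ of height $n+1$. Put $\pi_a^+(f\chi_Y)=0$ for every other nonempty set $Y$ of bits of height $n+1$.

**Lemma C.1.** *The lift is consistent at level $n+1$.*

*Proof.* Sets settled at level $n+1$ contain only old bits. For such a set $A$ and an old function $f$, the right side of (5) equals the old value $Q_{ab}(f,\chi_A)$. This follows from (6) if $A$ has height $n$, and from the old equation (5) otherwise. The old values are symmetric. □

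### C.3. A Positive Template

Take $\eta=\epsilon^{2^M}$ for a small rational $\epsilon>0$, and put $\alpha_n=\eta^{1/2^n}$. Start at level 0 with uniform probability measures. Lift repeatedly up to level $M-1$, giving all free pairs the value zero.

For $a\ne O$, put $\beta_{abA}=0$. For a test $(O,U,A)$ of height $n+1$, put $\beta_{OUA}=\alpha_{n+1}-m_A$, where

$$m_{\{p\}}=0,\qquad m_A=\pi_U((1+p)\chi_A)\quad\text{for }A\ne\{p\}.$$

The number $m_A$ is known at level $n$ and is unchanged by later lifts. This choice gives $(P_{OU}\chi_A)(\mathbf 1)=m_A$.

At level $n$, all values $\pi(\chi_B)$ with $B\ne\emptyset$ and $Q(\chi_B,\chi_A)$ with $(B,A)\ne(\emptyset,\emptyset)$ are $O(\alpha_n)$ as $\eta\to0$. To prove this inductively, note that $m_A=O(\alpha_n)$ and $\alpha_n/\alpha_{n+1}=\alpha_{n+1}$. Equation (6) then bounds the new values of $\pi$ by $O(\alpha_{n+1})$, and (5) does the same for $Q$.

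The number of bits does not depend on $\eta$, so all final measures tend to the uniform ones. Fix $\eta$ so small that their masses are within $1\%$ of uniform, and that $2\eta$ is less than $1\%$ of every such mass. All masses are rational.

### C.4. A Perturbation That the Head Does Not See

For $i=1,2$, start with the bit $\ell_i$ of kind $H$. Pass $L$ times from a bit $\zeta$ to the first bit of the test $(H,H,\{\zeta\})$, and call the result $\omega_i$. The bits $\omega_1,\omega_2$ are distinct, far, and of height $L$. They satisfy

$$P_{HH}^L\ell_i=\alpha_1\cdots\alpha_L\,\omega_i.\tag{7}$$

**Lemma C.2.** *With the same maps $P_{ab}$, there is a rational template $(\dot\pi,\dot Q)$ of level $M-1$ and parameter $0$ such that:*

1. *$\dot\pi$ vanishes on all functions of bits of height less than $L$;*
2. *$\dot\pi_H(\omega_1\omega_2)=1$;*
3. *$\dot\pi_U((1+p)f)=0$ for every far function $f$.*

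*Proof.* We define *chain bits* $\nu$, each with a rank and a far function $R\nu$. The bit $p$ is a chain bit of rank 0, with $Rp=-1$.

Suppose that $\nu$ is a chain bit of rank $i<s$, that $B$ is far, and that $(a,b,\{\nu\}\cup B)$ is a test of height $n$. Its two bits are chain bits of rank $i+1$, with

$$R\xi=\alpha_n^{-1}P_{ab}(R\nu\cdot\chi_B),\qquad R\xi'=0.$$

A chain bit of rank $i$ has clearance at most $\max(0,i-1)<s$. It is therefore not far, and its height is at most $L$. By induction, $R\nu$ is an affine function of far bits whose heights do not exceed that of $\nu$. In particular, the formula for $R\xi$ is well defined. It gives

$$P_{ab}\big((\nu-R\nu)\chi_B\big)=\alpha_n(\xi-R\xi)-\beta(\xi'-R\xi'),\tag{8}$$

where $\beta$ is the coefficient belonging to this test.

For $e=0,\dots,s$, we construct a consistent $\dot\pi$ of level $L+e$ with the following property:

$$\dot\pi\big((\nu-R\nu)f\big)=0\quad\text{for all far }f\text{ and all chain bits }\nu\text{ of rank at most }s-e.\tag{$I_e$}$$

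*Start.* For far sets $B$, let $\dot\pi(\chi_B)$ be 1 if $B=\{\omega_1,\omega_2\}$ and 0 otherwise. For a chain bit $\nu$ and a far set $B$, put $\dot\pi(\nu\chi_B)=\dot\pi(R\nu\cdot\chi_B)$. Give all other monomials the value zero. Then $(I_0)$ holds.

Every monomial with a nonzero value contains at least two bits of height $L$. For $\nu\chi_B$, this is seen as follows. If $\nu$ has height less than $L$, then $B$ contains both $\omega_i$. If $\nu$ has height $L$, then $B$ contains at least one of them, because $R\nu$ is affine.

When $A$ and $B$ are settled at level $L$, each monomial of $\chi_BP\chi_A$ contains at most one bit of height $L$. Both prescriptions in (5) are then zero, so $\dot\pi$ is consistent.

*Step.* Suppose $(I_e)$ holds with $e<s$. Define $\dot Q$ on free pairs in three stages. First, a free pair of far sets gets the value zero. Second, for a free pair $(\{\nu\}\cup B,A)$ with $\nu$ a chain bit and $A,B$ far, put

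$$\dot Q(\nu\chi_B,\chi_A)=\dot Q(R\nu\cdot\chi_B,\chi_A),$$

and give the reversed pair the same value. The right side involves only pairs of far sets, whose values are already defined. Third, all remaining free pairs get zero.

We claim that for far $A,B$ and $\nu$ of rank at most $s-e-1$,

$$\dot Q_{ab}(\lambda,\chi_A)=0,\qquad\text{where }\lambda=(\nu-R\nu)\chi_B.\tag{9}$$

There are three cases.

- If $A$ is settled, the value is $\dot\pi_a(\lambda\,P_{ab}\chi_A)$. It vanishes by $(I_e)$, since $P_{ab}\chi_A$ is far.
- If $\{\nu\}\cup B$ is settled, it has height at most $L-1$, because it is not far. All monomials of $\lambda$ are then settled. The value is $\dot\pi_b(\chi_A\,P_{ba}\lambda)$, which vanishes by (8) and $(I_e)$.
- Otherwise the pair is free, and (9) holds by definition.

Now lift, which preserves consistency by Lemma C.1. Both $\nu$ and $R\nu$ use only old bits. To check $(I_{e+1})$, write a far monomial as $\chi_B\chi_Y$, with $B$ old and $Y$ new.

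If $Y$ is empty, use $(I_e)$. If $Y$ consists of the first bit of one test $(a,b,A)$, then $A$ has height $L+e$ and is therefore far, so (6) and (9) apply. For every other $Y$, the lift has value zero. This proves $(I_{e+1})$.

At level $L+s=M-1$, give the free pairs the value zero. Statements 1 and 2 hold at the start and are preserved by lifts. Statement 3 is $(I_s)$ for $\nu=p$. □

Put $(\pi',Q')=(\pi,Q)+\theta(\dot\pi,\dot Q)$. Choose a rational $\theta>0$ so small that all masses remain within $2\%$ of uniform. Both templates satisfy (5) with the same $P$ and $\eta$.

Define $\mu=(1+p)\pi_U$ and $\mu'=(1+p)\pi'_U$. These are probability measures, because $\pi_U(p)=\pi'_U(p)=0$. By statements 1 and 3 of Lemma C.2,

$$\mu(\chi_A)=\mu'(\chi_A)\qquad\text{for every admissible }A.\tag{10}$$

### C.5. The Two Subgraphs

We build $S$ from $(\pi,Q,\mu)$. The subgraph $S'$ is built in the same way from $(\pi',Q',\mu')$.

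There is one class for each kind and state, except that the state $\mathbf 1$ of kind $O$ is split in two. Its *star* class has mass $\eta$ and edge measure $\eta\mu$. Its other class has the remaining mass and edge measure, which are positive.

For classes $X,Y$ of linked kinds, put

$$\rho(X,Y)=\frac{Q(X,Y)}{2\pi(X)\pi(Y)}.$$

For the star class, this density is 1 toward states with $p=1$ and 0 toward states with $p=-1$. All other densities are close to $1/2$ and lie in $(0,1)$.

Let $D$ be a common denominator of the densities in both templates. Choose $n_0$ so that $n_0$ times every class mass, in either template, is a multiple of $2D$. Put $n_O=n_U=n_0$ and $n_H=n_0N$. A class $X$ of kind $a$ receives $n_a\pi(X)$ entities, spread evenly over the residues modulo $D$.

Join $u\in X$ and $v\in Y$ when the sum of their residues, modulo $D$, lies in $\{0,\dots,D\rho(X,Y)-1\}$. Loops are allowed and count once. Each ordered adjacent pair gives the triplet $(u,(\ell(u),\ell(v)),v)$, where $\ell=(\ell_1,\ell_2)$. This uses 16 relations. The other bits appear in neither the relations nor the labels, except that $p$ will determine a distance label.

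Let $h$ and $t$ be two stars. Their neighbors are exactly the entities of kind $U$ with $p=1$, and every entity has such a neighbor. Hence $S$ is its own 2-hop enclosing subgraph. Its double-radius labels are head, tail, common neighbor, and other. With $N=\lfloor\Delta/(3n_0)\rfloor$, it belongs to $\mathcal S(2,\Delta)$.

An entity in $X$ has $(n_b/2)\,Q(X,Y)/\pi(X)$ neighbors in a class $Y$ of a linked kind $b$. It thus has $n_b/2$ neighbors of kind $b$ in total. Both subgraphs satisfy the following rule.

> **(N)** For a test $(a,b,A)$ and an entity $v$ of kind $a$, the mean of $\chi_A$ over the neighbors of $v$ of kind $b$ is $(P_{ab}\chi_A)(v)$. The only exception is when $v$ is a star and $A=\{p\}$.

For an unsplit state, this is (5) with $f$ the indicator of that state. For a star and $A\ne\{p\}$, the mean is $m_A$, by the definition of $m_A$ and (10). For the other class with state $\mathbf 1$, equation (5) gives the total

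$$\pi_O(\{\mathbf 1\})\,m_A+\eta_{OUA}-\eta\mu(\chi_A)=\big(\pi_O(\{\mathbf 1\})-\eta\big)m_A.$$

This equality also holds for $A=\{p\}$, since $\mu(p)=1$ and $m_{\{p\}}=0$.

### C.6. Matching the Head Trees

Both subgraphs have $n_0\eta$ stars. Fix a bijection between them that sends $h$ to $h'$ and $t$ to $t'$.

We match the depth-$M$ trees of $h$ and $h'$ from the top down, preserving kinds. Consider a matched pair at depth $\tau\ge1$. Let $i$ be the number of nodes of kind $H$ on its path from the root, including itself. We maintain two conditions.

1. The two states agree on all bits of height at most $M-\tau$ and clearance at least $2s-i$.
2. If $i\ge2s$, stars are matched only to their corresponding stars.

At depth 1, the bits in condition 1 are far. By (10), their patterns have the same frequencies among the neighbors of the two heads, so these neighbors can be matched.

Suppose $v,v'$ are matched at depth $1\le\tau<M$, and consider their children of kind $b$. Put $i'=i+\mathbb 1[b=H]$. Let $T$ be the set of bits of kind $b$ with height at most $M-\tau-1$ and clearance at least $2s-i'$.

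Every subset of $T$ is admissible. This is clear if $M-\tau-1\le L-1$. Otherwise $\tau\le s$. Since the node at depth 1 has kind $U$, we then have $i'\le\tau\le s$, so $T$ is far.

For nonempty $A\subseteq T$, the bits of the corresponding test have height at most $M-\tau$ and clearance at least $2s-i$. Thus $v$ and $v'$ agree on them. It follows that each $\chi_A$ has the same mean over the two sets of children:

- If neither entity is a star, use (N).
- If one is a star and $i<2s$, then $p\notin T$, so (N) again applies.
- If one is a star and $i\ge2s$, then both are stars, and (10) applies.

These means determine the distribution of patterns on $T$. The two sets of children have equal size, so they can be matched while preserving $T$. This gives condition 1.

Condition 2 matters only when $b=O$ and $i\ge2s$. Then $v$ and $v'$ have kind $U$ and agree on $p$. Hence both are adjacent to all stars, or both are adjacent to none. Match the stars first. They all have state $\mathbf 1$, so the remaining pattern counts still agree.

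The bits $\ell_1,\ell_2$ always agree, so all relations match. When $i\ge2s$, the bit $p$ and the identities of stars agree, so all labels match. Mismatches therefore occur only at nodes with $i\le2s-1$. Since kinds $O$ and $U$ have bounded size, there are $O(N^{2s-1})$ such nodes. The same matching applies to the tails, and

$$\mathrm{Loc}_M(S,S')=O(N^{2s-1})=O\big(\Delta^{2(M-L)-3}\big).$$

### C.7. The Gap Between the Scores

In the first layer, let the message from $u$ be $\ell_1(u)+\ell_2(u)$, which can be read from the relation. Let later layers sum over neighbors. Take an absolute value after layer $L$, and sum over all entities. This global additive model computes

$$f(S)=\sum_v\big|\big(\mathbf A^L(\ell_1+\ell_2)\big)(v)\big|.$$

Only $O(N^L)$ walks of length $L$ contain an entity outside kind $H$. By (N) and (7), the remaining walks contribute $(n_H/2)^L\alpha_1\cdots\alpha_L(\omega_1+\omega_2)(v)$ at an entity $v$ of kind $H$. Since $|\omega_1+\omega_2|=1+\omega_1\omega_2$,

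$$f(S)=n_H(n_H/2)^L\alpha_1\cdots\alpha_L\big(1+\pi_H(\omega_1\omega_2)\big)+O(N^L).$$

The same formula holds for $S'$ with $\pi'_H$. By Lemma C.2, $\pi'_H(\omega_1\omega_2)-\pi_H(\omega_1\omega_2)=\theta>0$. The numbers $\theta$, $n_0$ and $\alpha_1,\dots,\alpha_L$ do not depend on $N$. Both scores are therefore $O(\Delta^{L+1})$, and their difference is $\Omega(\Delta^{L+1})$. □
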